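# Which Facts Matter? Optimal Robust Static Filtering for ASP over Finite Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static filtering restricts the rules of a logic program so that fewer facts are derived. Hanisch and Krötzsch gave filters for normal programs that preserve stable models up to a bijection. We determine exactly which filters preserve stable models and their outputs *robustly*: on all finite databases, even if rules receive extra conditions on the data and derived predicates receive input facts. The criterion covers arbitrary filter predicates and non-disjunctive programs with negation, choice rules and constraints. It follows from an inclusion–exclusion formula for stable models. For comparison filters over the rationals or integers, the strongest robust filters can be computed in exponential space, and the associated decision problem is ExpSpace-complete. We also give an approximation that is correct on infinite databases, is never weaker than the earlier filters, and is sometimes strictly stronger. Its conjunctive variant takes polynomial time under the same restrictions on the filter logic as the earlier tractable method.

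## 1 Introduction

A declarative program may define far more facts than its user wants to see. *Static filtering*, due to Kifer and Lozinskii [9], avoids some of this work by moving selection conditions from the output rules into the rest of the program, without looking at the data. Hanisch and Krötzsch [7] recently extended the method to arbitrary filter predicates and to answer set programming (ASP). Their main correctness theorem gives an output-preserving bijection between the stable models of a normal program and those of its rewriting. To obtain it, they keep every fact that may be tested by a non-stratified negation, and everything on which a kept fact depends.

**Example 1.** The following program finds winning positions $x$ in a collection of games $g$, and asks about the small positions of game $1$:

$$\mathit{win}(g,x)\leftarrow \mathit{move}(g,x,y)\wedge \mathit{not}\ \mathit{win}(g,y)\wedge y<x \tag{1}$$

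$$\mathit{out}(x)\leftarrow \mathit{win}(g,x)\wedge g=1\wedge x\le 5 \tag{2}$$

The method of [7] gives $\mathit{win}$ the filter $\top$, so every position of every game is evaluated. Yet on finite data one can add $g=1\wedge x\le5$ to rule (1).

How much caution does negation really require? Some is unavoidable. Without the condition $y<x$, the fact $\mathit{move}(2,7,7)$ would destroy all stable models, although game $2$ contributes nothing to the output.

In this work, we replace the sufficient condition of [7] by one that is necessary and sufficient for *robust* correctness on finite data (Section 3). Robustness means that the filters remain correct when rules get extra conditions on the data and derived predicates get input facts. The earlier filters have this property. Our criterion yields a unique strongest robust filter for each predicate, which may even discard facts on which the output syntactically depends.

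For comparisons over $\mathbb Q$ or $\mathbb Z$, we compute these filters and prove tight complexity bounds (Section 4). For general filter predicates, we give an approximation that strengthens the theorem of [7] on all databases, finite or not (Section 5). We then discuss related work (Section 6). Proofs are in the appendix.

## 2 Preliminaries

We fix a countable set $\mathbf C$ of constants and a finite set of *filter predicates*, including equality, with a fixed interpretation over $\mathbf C$. A comparison with a constant, such as $x\le5$, counts as a unary filter predicate. *Filter formulas* are built from filter atoms, $\top$ and $\bot$ using $\wedge$ and $\vee$. Entailment under the fixed interpretation is written $\models$. Unless stated otherwise, *atoms* and *facts* use non-filter predicates.

**Rules and programs.** A *program* is a finite set of *normal rules*, *choice rules* and *constraints*, which respectively have the forms

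$$h(\boldsymbol x)\leftarrow B\wedge B^-\wedge G,\qquad \{h(\boldsymbol x)\}\leftarrow B\wedge B^-\wedge G,\qquad \leftarrow B\wedge B^-\wedge G .$$

Here $B$ is a conjunction of atoms, $B^-$ is a conjunction of negated atoms, and $G$ is a filter formula. As in [7], the arguments of each atom are distinct variables. Predicates that occur in heads are *IDB*, and the others are *EDB*. Some IDB predicates are designated as *output predicates*. A *database* $\mathcal D$ is a possibly infinite set of EDB facts.

**Semantics.** The grounding $\mathrm{gr}(P)$ consists of all rule instances whose filter formula is true, with that formula removed. We regard facts as normal rules with empty bodies. For a ground rule or a set of ground rules $S$, let $H(S)$, $B^+(S)$ and $B^-(S)$ be its sets of head facts, positive body facts and negated body facts.

For a ground program $Q$ and a set of facts $A$, the *reduct* $Q^A$ contains $a\leftarrow B^+(r)$ for each $r\in Q$ with head $a$ and $B^-(r)\cap A=\emptyset$. For choice rules we also require $a\in A$. The set $A$ is *stable* if it is the least model of $Q^A$ and makes no constraint body true. We write $\mathrm{sm}(Q)$ for the set of stable models, and put $\mathrm{sm}(P,\mathcal D)=\mathrm{sm}(\mathrm{gr}(P)\cup\mathcal D)$.

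A set $L$ of facts is *closed* for $Q$ if $B^+(r)\subseteq L$ implies $H(r)\subseteq L$ for all $r\in Q$. A rule is *live* if its positive body lies in the least closed set. We call $\mathcal D$ *finitely grounded* for $P$ if $\mathrm{gr}(P)\cup\mathcal D$ has finitely many live rules. This holds for all finite $\mathcal D$ if every variable of every rule occurs in its positive body $B$.

**Filters and rewritings.** A *filter assignment* $\varphi$ gives each IDB predicate $p$ a filter formula $\varphi_p$ over its arguments, with $\varphi_p\equiv\top$ for output predicates. The set $U_\varphi$ of *admitted* facts consists of all EDB facts and all $p(\boldsymbol c)$ such that $\boldsymbol c$ satisfies $\varphi_p$.

For a rule as above, let $F_+=G\wedge\varphi_h(\boldsymbol x)$, or $F_+=G$ for a constraint. Let $F_-$ be the conjunction of $\varphi_q(\boldsymbol y)$ over the IDB atoms $q(\boldsymbol y)$ in $B$. Following [7], an *admissible rewriting* replaces each $G$ by a formula $\psi$ over the variables of the rule such that

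$$F_+\models\psi\qquad\text{and}\qquad\psi\wedge F_-\models F_+ .$$

The choice $\psi=F_+$ is always possible.

Let $O$ be a set of IDB facts. Programs $P$ and $P'$ are *$O$-equivalent on $\mathcal D$* if there is a bijection $\beta\colon\mathrm{sm}(P,\mathcal D)\to\mathrm{sm}(P',\mathcal D)$ with $\beta(A)\cap O=A\cap O$ for all $A$. This is visible equivalence [8]. When we omit $O$, we mean the set of all facts for output predicates.

**The earlier theorem.** For a normal program, the filters computed in [7, Section 6] are the strongest ones that meet two conditions for each rule, with head $h(\boldsymbol x)$ and filter formula $G$:

- **(H1)** $\varphi_h(\boldsymbol x)\wedge G\models\varphi_q(\boldsymbol y)$ for every IDB body atom $q(\boldsymbol y)$, negated or not.
- **(H2)** $G\models\varphi_q(\boldsymbol y)$ for every negated IDB atom $q(\boldsymbol y)$ such that $q$ lies on, or depends on, a cycle through negation in the predicate dependency graph.

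**Theorem 2** ([7, Theorem 22])**.** *For these filters, every admissible rewriting $P'$ and every database $\mathcal D$, the map $\mu\colon A\mapsto A\cap U_\varphi$ is a bijection from $\mathrm{sm}(P,\mathcal D)$ to $\mathrm{sm}(P',\mathcal D)$.*

## 3 Static Filtering: An Exact Criterion

No decidable condition captures all filters that happen to be correct for one particular program. To see this, take two Datalog programs with disjoint IDB predicates and goals $q_1,q_2$, and add the rules $\mathit{out}(\boldsymbol x)\leftarrow q_i(\boldsymbol x)$. Assign $\bot$ to the IDB predicates of the second program and $\top$ to the others. The output is preserved on all finite databases exactly if $q_2$ is contained in $q_1$, which is undecidable [17].

We therefore ask for filters that do not rely on other rules to make up for a deleted inference, or on a fact being underivable.

**Definition 3.** The *generic extension* $P^\circ$ of $P$ is obtained as follows.

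- Add to the body of each rule $\rho$ a fresh EDB atom $g_\rho(\boldsymbol v)$, where $\boldsymbol v$ lists the variables of $\rho$.
- Add a rule $p(\boldsymbol x)\leftarrow e_p(\boldsymbol x)$, with a fresh EDB predicate $e_p$, for each IDB predicate $p$.

A filter assignment is *$O$-robust* if some admissible rewriting of $P^\circ$ is $O$-equivalent to $P^\circ$ on every finite database.

Conditions (H1) and (H2) are the same for $P$ and $P^\circ$, so the filters of [7] are robust.

**Witnesses and relevance.** For a set $S$ of ground rules, let $T(S)$ consist of $B^+(S)$ and the heads of the choice rules in $S$. We say that $S$ *uses* the facts in $T(S)\cup B^-(S)$. We call $S$ *acyclic* if the graph with edges from the head of each rule to its positive body facts has no cycle.

**Definition 4.** An *$O$-witness* is a finite set $S$ of ground rules such that

1. $T(S)\cap B^-(S)=\emptyset$,
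2. $S$ is acyclic, and
3. every fact in $H(S)$ belongs to $O$ or is used by $S$.

A fact is *$O$-relevant* for $P$ if it belongs to $O$ or is used by an $O$-witness $S\subseteq\mathrm{gr}(P)$.

Starting at a rule of a witness, we can repeatedly pass to a rule that uses its head. This leads to a visible fact, a constraint, a choice, or a cycle through negation. The first two conditions ensure that the rules along the way do not obstruct each other. Our main result says that this is precisely what it takes for a fact to matter.

**Theorem 5.** *Let $P$ be a program, $\varphi$ a filter assignment, and $O\subseteq U_\varphi$ a set of IDB facts. The following are equivalent.*

1. *Every $O$-relevant fact is in $U_\varphi$.*
2. *The assignment $\varphi$ is $O$-robust.*
3. *Each of $P$ and $P^\circ$ is $O$-equivalent to all of its admissible rewritings on every database that is finitely grounded for it.*

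If $O$ is the set of all admitted IDB facts, then $O$-equivalence says exactly that $\mu$ is a bijection. Theorem 5 thus characterises when the conclusion of Theorem 2 holds robustly. If $O$ contains only the output facts, other bijections are allowed as well, and we get the following optimum.

**Corollary 6.** *Let $\varphi^*_p$ be the conjunction of all filter formulas satisfied by every relevant $p$-fact. Then $\varphi^*$ is robust, and $\varphi^*_p\models\varphi_p$ for every robust $\varphi$ and every $p$. In particular, for normal programs, $\varphi^*$ is at least as strong as the filters of [7].*

The conjunction is finite up to equivalence, since there are finitely many filter atoms over the arguments of $p$.

**Example 7.** Suppose a witness for Example 1 contains instances of (1) for a game $g$. Take one with the largest $x$. Its head can only be used by an instance of (2), so $g=1$ and $x\le5$. Conversely, each instance of (2) is a witness. Hence $\varphi^*_{\mathit{win}}(g,x)\equiv g=1\wedge x\le5$.

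The finiteness assumption in Theorem 5 is needed. On the database $\{\mathit{move}(2,\frac1n,\frac1{n+1})\mid n\ge1\}$, the program has two stable models and its rewriting has one.

**Example 8.** Consider the following program with output predicate $\mathit{out}$:

$$\begin{aligned}
m(x)&\leftarrow d(x)\wedge\mathit{not}\ n(x) & p(x)&\leftarrow s(x)\wedge m(x)\wedge x\le5\\
n(x)&\leftarrow d(x)\wedge\mathit{not}\ m(x) & p(x)&\leftarrow s(x)\wedge\mathit{not}\ m(x)\\
s(x)&\leftarrow d(x) & \mathit{out}(x)&\leftarrow p(x)\wedge m(x)
\end{aligned}$$

Condition (H1) alone forces $\varphi_s\equiv\top$. However, no witness contains an instance of the second rule for $p$, since the only rule that uses its head requires $m$ to be true. We obtain $\varphi_s^*(x)\equiv x\le5$, and $\top$ for the other predicates.

On $\{d(7)\}$, omitting arguments, the original stable models are $\{d,s,m\}$ and $\{d,s,n,p\}$. Those of the rewriting are $\{d,m\}$ and $\{d,n\}$. The admitted fact $p(7)$ changes its truth value, so $\mu$ does not map stable models to stable models. The programs are nevertheless visibly equivalent.

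**Counting stable models.** Example 8 shows that Theorem 5 cannot be proved by restricting stable models to admitted facts. We count them instead. Let $z_a$ be an indeterminate for $a\in O$, and let $z_a=1$ otherwise. For a finite ground program $Q$, put

$$Z(Q)=\sum_{A\in\mathrm{sm}(Q)}\ \prod_{a\in A}z_a .$$

Two finite ground programs are $O$-equivalent exactly if they have the same polynomial $Z$.

For a finite set $S$ of ground rules that is acyclic and satisfies $T(S)\subseteq H(S)\setminus B^-(S)$, define

$$w(S)=(-1)^{|S|}\prod_{a\in T(S)}(-z_a)\prod_{a\in H(S)\setminus(T(S)\cup B^-(S))}(1-z_a). \tag{3}$$

For all other $S$, let $w(S)=0$.

**Lemma 9.** *Every finite ground program $Q$ satisfies $Z(Q)=\sum_{S\subseteq Q}w(S)$. Moreover, $w(S)\ne0$ if and only if $S$ is an $O$-witness with $T(S)\subseteq H(S)$.*

For instance, the four subsets of $\{a\leftarrow\mathit{not}\ b,\ b\leftarrow\mathit{not}\ a\}$ contribute $1-(1-z_a)-(1-z_b)+1=z_a+z_b$.

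Both directions of Theorem 5 come from this formula. Rules that lie in no witness occur in no nonzero term, so they can all be deleted at once. Conversely, Möbius inversion shows that each nonzero term is detected by some database for $P^\circ$.

## 4 Lower and Upper Bounds for Optimal Filters

We now compute $\varphi^*$ for *comparison filters*, the kind considered by Kifer and Lozinskii. These are $=$, $\ne$, $<$ and $\le$ between variables and the constants of the program. Numbers are written in binary.

**Theorem 10.** *For comparison filters over $\mathbb Q$ or $\mathbb Z$, deciding whether a given fact is relevant for a given program has the complexity shown in Table 1. The assignment $\varphi^*$ can be computed in exponential space, and in polynomial space over $\mathbb Q$ if predicate arities are bounded.*

**Table 1.** Complexity of relevance for comparison filters.

| Domain | Arity of non-filter predicates | Complexity |
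|---|---|---|
| $\mathbb Q$ or $\mathbb Z$ | unbounded | ExpSpace-complete |
| $\mathbb Q$ | at most $k$, for fixed $k\ge2$ | PSpace-complete |
| none (propositional programs) | $0$ | NP-complete |

Algorithm 1 gives the upper bounds. It guesses a witness one rule at a time and remembers only facts over a small set of constants. Forgetting is harmless, because later rules can be moved so that they avoid all forgotten constants. The guessed fact $t$ is the head at which a cycle will close.

**Algorithm 1.** Nondeterministic test for relevance.

*Input:* a program $P$, a finite set $K$ containing its constants, and a fact $a$.

1. If $a$ is an output fact, accept.
2. Guess a fact $t$. Let $W_0$ consist of $K$ and the constants of $a$ and $t$. Set $T,N,{\prec}:=\emptyset$.
3. Guess $r\in\mathrm{gr}(P)$ that uses $a$.
4. Add $T(r)$ to $T$ and $B^-(r)$ to $N$. Add $H(r)\times B^+(r)$ to $\prec$, and close $\prec$ transitively.
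5. If $T\cap N\ne\emptyset$, or $b\prec b$ for some $b$, reject.
6. If $r$ is a constraint, or its head is an output fact or lies in $T\cup N$, accept.
7. Let $a$ be the head of $r$. Restrict $T$, $N$ and $\prec$ to facts over $W_0$ and the constants of $a$. Go to line 3.

Some restriction on the filter predicates is necessary.

**Proposition 11.** *With filters $x=y$, $x=0$ and $x=y+1$ over $\mathbb N$, relevance is undecidable, even without negation.*

## 5 Tractable Filtering through Recursive Negation

For general filter predicates, or when Theorem 10 is too expensive, we approximate. We keep (H1), but replace (H2) by a test of whether a negated fact can lie on a cycle.

As in [7], there are two variants.

- In the *full* variant, unknowns range over all filter formulas, and $\vdash$ is $\models$.
- In the *conjunctive* variant, unknowns range over conjunctions of filter atoms and $\bot$. Here $\vdash$ is logical consequence under a fixed finite set $\mathcal T$ of valid Datalog rules over filter predicates. We allow $\bot$ as a head in $\mathcal T$.

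Besides the $\varphi_p$, we use an unknown $R_{b,q}(\boldsymbol z,\boldsymbol y)$ for each pair of IDB predicates. It expresses that $b(\boldsymbol z)$ may depend on $q(\boldsymbol y)$. A parameter $E(\boldsymbol z,\boldsymbol y)$ is either $\top$ throughout or $\bigwedge_i z_i=y_i$ throughout. We require

$$\top\vdash\varphi_p(\boldsymbol x)\quad\text{for each output predicate }p, \tag{4}$$

$$G\vdash\varphi_q(\boldsymbol y)\quad\text{for each IDB atom }q(\boldsymbol y)\text{ of a choice rule or constraint with filter }G, \tag{5}$$

$$E(\boldsymbol z,\boldsymbol y)\vdash R_{b,b}(\boldsymbol z,\boldsymbol y)\quad\text{for each IDB predicate }b. \tag{6}$$

Condition (5) includes head atoms and negated atoms. For each normal rule with head $h(\boldsymbol x)$ and filter $G$, each of its IDB body atoms $q(\boldsymbol y)$, negated or not, and fresh variables $\boldsymbol z$, we also require

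$$\varphi_h(\boldsymbol x)\wedge G\vdash\varphi_q(\boldsymbol y), \tag{7}$$

$$R_{b,h}(\boldsymbol z,\boldsymbol x)\wedge G\vdash R_{b,q}(\boldsymbol z,\boldsymbol y)\quad\text{for each IDB predicate }b, \tag{8}$$

$$R_{q,h}(\boldsymbol z,\boldsymbol x)\wedge G\wedge E(\boldsymbol z,\boldsymbol y)\vdash\varphi_q(\boldsymbol y)\quad\text{if }q(\boldsymbol y)\text{ is negated}. \tag{9}$$

**Theorem 12.** *Let $\varphi$ be part of a solution of (4)–(9), and let $P'$ be an admissible rewriting of $P$. If $E=\top$, then $\mu\colon\mathrm{sm}(P,\mathcal D)\to\mathrm{sm}(P',\mathcal D)$ is a bijection for every database $\mathcal D$. If $E$ is equality, the same holds for every finitely grounded $\mathcal D$.*

The system can be solved by eliminating candidates, as in the Houdini algorithm [4].

**Algorithm 2.** Solving (4)–(9).

1. Set each unknown to the conjunction of all *candidates* over its arguments. These are all filter formulas up to equivalence in the full variant, and all filter atoms and $\bot$ in the conjunctive variant.
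2. While the left-hand side of some condition fails to entail a candidate of the unknown on its right-hand side, remove that candidate from the unknown.

**Theorem 13.** *For either choice of $E$, the following hold.*

1. *If $\vdash$ is decidable, Algorithm 2 computes the strongest solution.*
2. *The conjunctive variant takes polynomial time if filter arities are bounded and either every rule of $\mathcal T$ has one body atom or $P$ contains no $\vee$.*
3. *Let $P$ be normal. Every filter assignment of the chosen variant that satisfies (H1) and (H2), with $\vdash$ for $\models$, extends to a solution. It is therefore entailed by the strongest solution.*

The restrictions in item 2 are those of [7, Theorem 19]. By item 3, Theorem 2 is a special case of Theorem 12 with $E=\top$. Both choices of $E$ give strict improvements.

**Example 14.** In Example 1, let $E$ be equality. We can take $R_{\mathit{win},\mathit{win}}(g',x',g,x)$ to be $g'=g\wedge x\le x'$. The premise of (9) then contains $x\le x'\wedge y<x\wedge x'=y$, which is contradictory. We obtain the optimal filter $g=1\wedge x\le5$. The conjunctive variant finds it too, using Horn axioms for equality and order.

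For $E=\top$, combine the rules for $m$ and $n$ from Example 8 with

$$t(x)\leftarrow m(x),\qquad s(x)\leftarrow d(x)\wedge\mathit{not}\ t(x),\qquad \mathit{out}(x)\leftarrow s(x)\wedge x=1.$$

Condition (H2) forces $\varphi_t\equiv\top$, whereas Algorithm 2 returns $\varphi_t(x)\equiv(x=1)$.

## 6 Related work

**Comparison with static filtering.** The closest work is [7], from which we take the filter formalism, admissibility and the conjunctive approximation. That method, its predecessor [9] and constraint pushing [18] propagate conditions along dependencies. Theorem 5 adds a converse on finite data and permits filters that violate (H1). Theorem 12 keeps (H1), and its proof uses the splitting technique of Lifschitz and Turner [12].

**Comparison with relevance in Datalog.** Levy and Sagiv [11] define relevance through minimal derivation trees and use it to push constraints. Our acyclicity condition plays the role of their minimality. Halevy et al. [6] decide query reachability with dense order and negated EDB atoms. Algorithm 1 follows the idea of these works that a partial derivation can be summarised by finitely many labels. With recursive negation, a fact can also matter by creating or destroying stable models without occurring in any derivation of an output. Lemma 9 accounts for both effects.

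**Comparison with magic sets and stratification.** Magic sets preserve brave and cautious answers for disjunctive programs with stratified negation [2] and for super-coherent programs [1]. They use the data at run time and need not preserve the number of stable models, so they are complementary to our results.

Ross [14] uses constraints in rule bodies to exclude cycles through negation, an idea that also underlies (9). Küchenmeister et al. [10] refine stratification by analysing chains of rules. Richard [13] characterises the conjunctive Boolean networks whose subnetworks all have a unique fixed point, and conflicting literals around a cycle play a role there too. These works concern unique models, whereas we determine which facts can be removed from programs with any number of models.

**Comparison with counting formulas.** The cancellation of cyclic sets in Lemma 9 has a classical counterpart in the network reliability formula of Satyanarayana and Prabhakar [15]. Fichte et al. [3] count answer sets by inclusion–exclusion over positive cycles. Our expansion ranges over sets of rules, which is what reveals the rules that can be deleted.

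## 7 Conclusions

For non-disjunctive programs over finite data, a filter assignment is robustly correct exactly when it admits the output facts and all facts used by witnesses. This identifies the best filters that any robust method can produce, and for comparisons over $\mathbb Q$ or $\mathbb Z$ they can be computed. A simpler approximation already improves on the earlier filters, also on infinite data.

We have not obtained an exact criterion for infinite groundings or for disjunctive heads. Another open direction is to preserve only the set of possible outputs and ignore their multiplicities, which would allow some independent choices to be removed as well.

## A Proofs for Section 3

Throughout, $U=U_\varphi$. For a ground program $Q$, let $Q|_U=\{r\in Q\mid H(r)\subseteq U\}$. This set includes all constraints of $Q$. We begin with two auxiliary results.

**Lemma 15.** *Let $L$ be closed for $Q$. Then every stable model of $Q$ is contained in $L$, and deleting any rules $r$ with $B^+(r)\not\subseteq L$ does not change the stable models.*

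*Proof.* The least model of every reduct lies in $L$, so its derivation uses none of the deleted rules. The bodies of deleted constraints are false in every subset of $L$. ∎

**Lemma 16.** *For every filter assignment, admissible rewriting $P'$ and database $\mathcal D$, we have $\mathrm{sm}(P',\mathcal D)=\mathrm{sm}((\mathrm{gr}(P)\cup\mathcal D)|_U)$.*

*Proof.* Let $Q=\mathrm{gr}(P)\cup\mathcal D$ and $Q'=\mathrm{gr}(P')\cup\mathcal D$. Since $F_+\models\psi$, we have $Q|_U\subseteq Q'$. Since $\psi\wedge F_-\models F_+$, every $r\in Q'$ with $B^+(r)\subseteq U$ belongs to $Q|_U$. Hence $U$ is closed for $Q'$, and Lemma 15 allows us to delete $Q'\setminus Q|_U$. ∎

**Proof of Lemma 9.** The second claim is immediate from (3), since $1-z_a$ vanishes exactly for $a\notin O$.

For the first claim, note that stable models are subsets of $H(Q)$, and fix $A\subseteq H(Q)$. Consider the rules $r\in Q$ with $T(r)\subseteq A$ and $B^-(r)\cap A=\emptyset$. Let $Y_A$ contain those with a head in $A$. Let $V_A$ contain the others, which are the normal rules and constraints violated by $A$. Then $A$ is stable if and only if $V_A=\emptyset$ and $A$ is *founded*, meaning that all its facts can be derived with the positive parts of the rules in $Y_A$.

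Write $[\cdot]$ for the indicator of a statement. Clearly,

$$[V_A=\emptyset]=\sum_{V\subseteq V_A}(-1)^{|V|}. \tag{10}$$

We claim that

$$[A\text{ is founded}]=\sum_{\substack{Y\subseteq Y_A\text{ acyclic}\\ H(Y)=A}}(-1)^{|Y|+|A|}. \tag{11}$$

Any $Y$ in this sum derives all of $A$, by induction along a topological order. So if $A$ is not founded, the sum is empty.

If $A$ is founded, enumerate it as $a_1,\dots,a_n$ so that there are rules $r_i\in Y_A$ with head $a_i$ and $B^+(r_i)\subseteq\{a_1,\dots,a_{i-1}\}$. The set $\{r_1,\dots,r_n\}$ contributes $1$. For any other $Y$ in the sum, let $i$ be least such that $Y$ contains a rule other than $r_i$ with head $a_i$. Add $r_i$ to $Y$ if it is absent, and remove it otherwise.

This operation changes neither $i$ nor $H(Y)$. It also preserves acyclicity: for $j<i$, the only rule in $Y$ with head $a_j$ is $r_j$, so no path leads from $B^+(r_i)$ back to $a_i$. The operation is therefore a sign-reversing involution on the remaining terms. This proves (11).

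Now multiply (10) and (11), and put $S=Y\cup V$. The heads of $V$ lie outside $A$, while $B^+(S)\subseteq A$. Hence $S$ is acyclic exactly if $Y$ is, and $H(Y)=A$ exactly if $A\subseteq H(S)$. We obtain

$$[A\in\mathrm{sm}(Q)]=\sum_{\substack{S\subseteq Q\text{ acyclic}\\ T(S)\subseteq A\subseteq H(S)\setminus B^-(S)}}(-1)^{|S|+|A|}.$$

Multiply by $\prod_{a\in A}z_a$ and sum over $A$. An acyclic set $S$ then contributes

$$(-1)^{|S|}\sum_{T(S)\subseteq A\subseteq H(S)\setminus B^-(S)}\ \prod_{a\in A}(-z_a)\;=\;w(S).\qquad∎$$

**Proof of Theorem 5.** A *scenario* is a finite ground program consisting of rules of $\mathrm{gr}(P)$ and arbitrary EDB or IDB facts. A finite database $\mathcal D$ for $P^\circ$ determines a scenario $Q_{\mathcal D}$ that consists of

- the instances in $\mathrm{gr}(P)$ whose corresponding $g_\rho$-fact is in $\mathcal D$,
- the facts $p(\boldsymbol c)$ with $e_p(\boldsymbol c)\in\mathcal D$, and
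- the facts of $\mathcal D$ that do not use the fresh predicates.

Every scenario arises in this way. The fresh predicates occur only positively and are never derived. So, apart from their facts, which are the same in all stable models, $\mathrm{sm}(P^\circ,\mathcal D)$ is $\mathrm{sm}(Q_{\mathcal D})$. By Lemma 16, the stable models of any admissible rewriting of $P^\circ$ correspond in the same way to $\mathrm{sm}(Q_{\mathcal D}|_U)$. Consequently, item 2 and the part of item 3 about $P^\circ$ are both equivalent to

$$Z(Q)=Z(Q|_U)\quad\text{for every scenario }Q. \tag{12}$$

Here we use that the finitely grounded databases for $P^\circ$ are exactly the finite ones. In particular, item 3 implies item 2.

*Item 2 implies item 1.* Suppose that $a\notin U$ is $O$-relevant. Since $O\subseteq U$, some $O$-witness $S\subseteq\mathrm{gr}(P)$ uses $a$. Let $Q$ be the scenario consisting of $S$, the facts in $T(S)$, and the fact $a$. All added facts are used by $S$, and they create no edges. Thus $Q$ is an $O$-witness with $T(Q)\subseteq H(Q)$, and $w(Q)\ne0$.

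By Lemma 9, Möbius inversion and (12),

$$w(Q)=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}Z(Q')=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}Z(Q'|_U).$$

Adding or removing the fact $a$ reverses the sign and leaves $Q'|_U$ unchanged. Hence the last sum is zero, a contradiction.

*Item 1 implies item 3.* Let $Q$ be a scenario, and let $S\subseteq Q$ satisfy $w(S)\ne0$. Then $S$ is an $O$-witness. Facts, read as rules, use nothing, so $S\cap\mathrm{gr}(P)$ is an $O$-witness that uses the same facts as $S$. Every head of $S$ is therefore $O$-relevant, and $S\subseteq Q|_U$. Lemma 9 now gives (12), which settles the claim for $P^\circ$.

For $P$ itself, let $\mathcal D$ be finitely grounded. The live rules of $\mathrm{gr}(P)\cup\mathcal D$ form a scenario $Q$. The least closed set for $\mathrm{gr}(P)\cup\mathcal D$ is also closed for its restriction to $U$. Lemmas 15 and 16 thus give $\mathrm{sm}(P,\mathcal D)=\mathrm{sm}(Q)$ and $\mathrm{sm}(P',\mathcal D)=\mathrm{sm}(Q|_U)$. The claim follows from (12). ∎

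Corollary 6 follows from the equivalence of items 1 and 2.

## B Proofs for Section 4

**Proof of Theorem 10.** We first work over $\mathbb Q$, with $K$ the set of constants of $P$. Order automorphisms that fix $K$ pointwise preserve $\mathrm{gr}(P)$ and the set of output facts. Density gives the following property.

> (∗) For finite sets $W\supseteq K$, $X$ and $Y$, some automorphism fixes $W$ pointwise and maps $X\setminus W$ outside $Y$.

*Completeness of Algorithm 1.* Let $a$ be used by a witness $S$, and choose $r_1\in S$ that uses $a$. Stop at $r_i$ if it is a constraint, or if its head is an output fact or is used by one of $r_1,\dots,r_i$. Otherwise choose $r_{i+1}\in S$ that uses this head. This rule is new, so the process stops at some $r_n$.

Let the algorithm guess these rules, with $t$ the head of $r_n$ if it has one. It never rejects, since everything it stores is true of $S$. It never removes $t$ from $T\cup N$, so it accepts.

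*Soundness.* Consider an accepting run with rules $r_1,\dots,r_n$. For $1\le i<n$, let $W_i$ consist of $W_0$ and the constants in the head of $r_i$. We may assume that

> (†) every constant of $r_i$ that occurs in an earlier rule belongs to $W_{i-1}$.

Indeed, for $i=1,\dots,n$ in turn, use (∗) to fix $W_{i-1}$ and move the other constants of $r_i$ away from those of the earlier rules. Apply this automorphism to $r_i,\dots,r_n$. The state before step $i$ mentions only constants of $W_{i-1}$, so the result is still an accepting run.

Let $S_i=\{r_1,\dots,r_i\}$. We show by induction that after line 4 of step $i$, the sets $T$, $N$ and $\prec$ agree with $T(S_i)$, $B^-(S_i)$ and reachability by nonempty paths in the graph of $S_i$, on all facts over $W_{i-1}$ and the constants of $r_i$.

By (†), any such fact that occurs in $S_{i-1}$ is a fact over $W_{i-1}$. On those facts, the stored information about $S_{i-1}$ is exact by the induction hypothesis. This proves the claim for $T$ and $N$. A path between two of the facts in question splits into edges of $r_i$ and paths in $S_{i-1}$. The endpoints of the latter are facts over $W_{i-1}$, so these paths are already recorded. This proves the claim for $\prec$.

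Any new conflict or cycle in $S_i$ involves a fact of $r_i$, and would thus be detected in line 5. Hence $S_n$ meets conditions 1 and 2 of Definition 4. Lines 3 and 6 give condition 3, and $r_1$ uses the input fact.

*Space.* Let $k$ be the largest arity and $m$ the number of predicates. Between steps, the state concerns at most $m(|K|+3k)^k$ facts. Only the order of constants matters. After each step, we can therefore rename the constants outside $W_0$ to fixed representatives, and we can guess $t$ and each rule up to order type. The algorithm uses exponential space, and polynomial space for bounded $k$. Savitch's theorem removes the nondeterminism.

Every filter formula defines a union of order types of tuples relative to the constants of $P$, and each type is defined by a conjunction of filter atoms. Thus $\varphi_p^*$ is the disjunction of the types that contain a relevant $p$-tuple. Over $\mathbb Q$, it suffices to test one tuple of each type. There are exponentially many types, and polynomially many for bounded $k$.

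*Integers.* Let $K$ be the smallest integer interval that contains $0$ and the constants of $P$. For the decision problem, include the constants of the input fact as well. Put

$$\mathbf C'=K\cup\{c\in\mathbb Q\mid c<\min K\text{ or }c>\max K\}.$$

Then $\mathbb Z\subseteq\mathbf C'$, and each finite subset of $\mathbf C'$ has an order embedding into $\mathbb Z$ that fixes $K$. Witnesses are finite, so they transfer in both directions.

Property (∗) holds in $\mathbf C'$, so Algorithm 1 is correct there. The bound $m(|K|+3k)^k$ is still singly exponential. Finally, a type contains a relevant tuple over $\mathbb Z$ exactly if it contains one over $\mathbf C'$. Up to automorphisms fixing $K$, there are exponentially many tuples to test.

*ExpSpace-hardness.* In corridor tiling, we are given tiles with four coloured sides, a tile $\tau_0$, and a number $n$ in unary. The question is whether a rectangle of prescribed width and some height can be tiled with matching adjacent colours, a white border, and $\tau_0$ in the top left corner. The problem is ExpSpace-complete for width $2^n$ and PSpace-complete for width $n$ [16, Theorems 4 and 5].

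We encode columns by lists $\boldsymbol x$ of $n$ bits. Binary successor is expressed by

$$\mathit{succ}(\boldsymbol x,\boldsymbol y)=\bigvee_i\Big(\bigwedge_{j<i}x_j=y_j\ \wedge\ x_i=0\wedge y_i=1\ \wedge\bigwedge_{j>i}(x_j=1\wedge y_j=0)\Big).$$

Variables $u$ and $v$ name the lines above and below a row. For each colour $c$, take an IDB predicate $q_c$ and an EDB predicate $k_c$, and abbreviate

$$\mathit{col}_c(u,\boldsymbol x)=k_c(u,\boldsymbol x)\wedge\bigwedge_{c'\ne c}\mathit{not}\ k_{c'}(u,\boldsymbol x).$$

For a tile $\tau$, let $C_\tau$ be $\mathit{col}_{\mathrm{top}(\tau)}(u,\boldsymbol x)\wedge\mathit{col}_{\mathrm{bottom}(\tau)}(v,\boldsymbol x)$ with the following additional conjuncts:

- $u\ne0$ if the top of $\tau$ is not white;
- $v\ne0$ if the bottom of $\tau$ is not white;
- $u\ne0\vee\bigvee_i x_i=1$ if $\tau\ne\tau_0$.

The program has output predicate $\mathit{out}$, a further EDB predicate $e$, and these rules for all tiles $\tau$:

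$$\begin{aligned}
\mathit{out}&\leftarrow q_{\mathrm{white}}(u,v,\boldsymbol x)\wedge u=0\wedge\boldsymbol x=\boldsymbol 0\\
q_{\mathrm{left}(\tau)}(u,v,\boldsymbol x)&\leftarrow C_\tau\wedge q_{\mathrm{right}(\tau)}(u,v,\boldsymbol y)\wedge\mathit{succ}(\boldsymbol x,\boldsymbol y)\\
q_{\mathrm{left}(\tau)}(u,v,\boldsymbol x)&\leftarrow C_\tau\wedge\mathit{row}(v)\wedge\boldsymbol x=\boldsymbol 1\qquad\text{if right}(\tau)\text{ is white}\\
\mathit{row}(u)&\leftarrow q_{\mathrm{white}}(u,v,\boldsymbol x)\wedge u\ne0\wedge\boldsymbol x=\boldsymbol 0\\
\mathit{row}(u)&\leftarrow\mathit{stop}\wedge u=0\\
\mathit{stop}&\leftarrow e
\end{aligned}$$

Given a tiling with $h$ rows, name its horizontal lines $0,1,\dots,h-1,0$. Scanning it row by row gives rule instances that form a path of distinct IDB facts from $\mathit{out}$ to $\mathit{stop}$. Their EDB literals are consistent, because adjacent colours match and line $0$ is white. They form a witness that uses $\mathit{stop}$.

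Conversely, take a witness that uses $\mathit{stop}$. Start at a rule that uses this fact, and repeatedly pass to a rule that uses the current head. IDB atoms occur only positively, so by acyclicity we reach $\mathit{out}$. Read from $\mathit{out}$, these rules scan a sequence of complete rows. The predicate names enforce horizontal matching and white side borders. The filters enforce the corner tile and white top and bottom borders. Condition 1 of Definition 4 enforces vertical matching. Hence $\mathit{stop}$ is relevant exactly if a tiling exists.

*Bounded arity.* For width $n$, move the column number into the predicate names. The same construction then has polynomial size and arity at most $2$, which gives PSpace-hardness.

*Propositional programs.* A witness can be guessed and checked in polynomial time. For hardness, take a CNF formula with $m$ clauses and regard its variables as EDB predicates. Use a rule $c_{i-1}\leftarrow c_i\wedge\ell$ for each literal $\ell$ of clause $i$, the rule $c_m\leftarrow e$, and output predicate $c_0$. Then $c_m$ is relevant exactly if one can choose a literal from each clause consistently. ∎

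**Proof of Proposition 11.** Given a deterministic two-counter machine, encode each transition from state $q$ to state $q'$ by a rule $q(x,y)\leftarrow q'(x',y')\wedge G$, where $G$ describes its test and update. For the initial state $q_0$ and the halting state $q_f$, add

$$\mathit{out}\leftarrow q_0(x,y)\wedge x=0\wedge y=0,\qquad q_f(x,y)\leftarrow\mathit{stop},\qquad\mathit{stop}\leftarrow e.$$

A halting run repeats no configuration, so it gives a witness that uses $\mathit{stop}$. As in the previous proof, any such witness contains a path from $\mathit{out}$ to $\mathit{stop}$, and this path is a halting run. ∎

## C Proofs for Section 5

**Proof of Theorem 12.** Since $\vdash$ implies $\models$, conditions (4)–(9) hold semantically. Let $Q$ be the set of live rules of $\mathrm{gr}(P)\cup\mathcal D$, and put $Q_1=Q|_U$ and $Q_2=Q\setminus Q_1$. By Lemmas 15 and 16, $\mathrm{sm}(P,\mathcal D)=\mathrm{sm}(Q)$ and $\mathrm{sm}(P',\mathcal D)=\mathrm{sm}(Q_1)$.

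By (5) and (7), all facts that occur in $Q_1$ lie in $U$, and $Q_2$ consists of normal rules with heads outside $U$. The least model of $Q^A$ can therefore be computed by evaluating $Q_1^{A\cap U}$ first and $Q_2^A$ afterwards. Thus

$$A\in\mathrm{sm}(Q)\quad\text{iff}\quad A\cap U\in\mathrm{sm}(Q_1)\ \text{ and }\ A\in\mathrm{sm}(Q_2\cup(A\cap U)).$$

For $X\subseteq U$, every stable model of $Q_2\cup X$ meets $U$ in $X$. It remains to show that there is exactly one.

Consider the graph on the facts outside $U$ with an edge from the head of each rule in $Q_2$ to each of its body facts outside $U$. An edge is *negative* if the body fact is negated. Suppose that a walk from $q(\boldsymbol c)$ to $q(\boldsymbol d)$ ends with a negative edge, and that $E(\boldsymbol c,\boldsymbol d)$ holds. By (6), $R_{q,q}(\boldsymbol c,\boldsymbol c)$ holds. Apply (8) along all edges but the last, and (9) at the last edge. This gives $q(\boldsymbol d)\in U$, a contradiction.

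If $E=\top$, it follows that the targets of the negative edges on a walk have distinct predicates. If $E$ is equality, these targets are distinct facts, and $Q_2$ is finite by assumption. In both cases, the number of negative edges on walks is bounded.

Give level $0$ to the facts in $U$. Give any other fact level $1+n$, where $n$ is the largest number of negative edges on a walk from that fact. In each rule of $Q_2\cup X$, positive body facts have at most the level of the head, and negated facts have a smaller level. So $Q_2\cup X$ is locally stratified, and such programs have exactly one stable model [5]. ∎

**Proof of Theorem 13.**

*Item 1.* There are finitely many candidates, so the algorithm terminates, and its result satisfies all conditions. Fix any solution, and write $X^*$ for its value of an unknown $X$. We show that no candidate entailed by $X^*$ is ever removed from $X$.

As long as this holds, $X\vdash X^*$ for every unknown, since $X^*$ is equivalent to a conjunction of candidates. Consider a condition $\Gamma\vdash Y$, and let $\Gamma^*$ be its premise under the fixed solution. For every candidate $F$ with $Y^*\vdash F$, we have $\Gamma\vdash\Gamma^*\vdash Y^*\vdash F$. So $F$ is not removed. Hence the result entails every solution.

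*Item 2.* There are polynomially many unknowns and conditions. As filter arities are bounded, each unknown has polynomially many candidates. The algorithm therefore makes polynomially many tests $\Gamma\vdash F$, where $F$ is a filter atom or $\bot$.

If $P$ contains no $\vee$, then $\Gamma$ is a conjunction. The test amounts to evaluating the fixed Datalog program $\mathcal T$ on it, which takes polynomial time.

If every rule of $\mathcal T$ has one body atom, let $M$ be the set of filter atoms over the variables of the condition that do not individually entail $F$. This set is computable in polynomial time. It is a model of $\mathcal T$ in which $F$ is false, and it contains every other such model over these variables. Since $\Gamma$ is positive, $\Gamma\vdash F$ holds exactly if $\Gamma$ is false in $M$.

*Item 3.* Set $R_{b,q}=\top$ if $b=q$ or $b$ depends on $q$ in the predicate dependency graph, and $R_{b,q}=\bot$ otherwise. Conditions (4), (6) and (8) are immediate, (5) is vacuous, and (7) is (H1). Condition (9) is trivial if $R_{q,h}=\bot$. Otherwise $q$ lies on a cycle through negation, so (H2) gives $G\vdash\varphi_q(\boldsymbol y)$. ∎
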